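# A Balinski–Young Theorem for Multiwinner Approval Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In apportionment, the population paradox is the classical reason for using divisor methods. We ask which approval-based multiwinner rules avoid it. We consider anonymous rules that accept any number of candidates and disregard candidates whom nobody approves. Such a rule is *population monotone* if an additional voter who changes the outcome gains a representative, with a suitable convention for ties. For every committee size, we prove two characterizations. First, a homogeneous, population monotone rule that satisfies proportional justified representation for the Droop quota elects only winners of Proportional Approval Voting. Consistency, neutrality, and continuity are not assumed. Second, a neutral, homogeneous, continuous rule is population monotone if and only if it maximizes a positively weighted score in which the number of voters casting each ballot is raised to a fixed positive power. Within this class, the extensions of each divisor method with positive divisors form a one-parameter family, and independence of losers singles out the Thiele rules with positive weights.

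## 1 Introduction

When parliamentary seats are divided among party lists, additional votes for one party may move a seat between two others. Balinski and Young (1982) showed that, under standard regularity assumptions, only divisor methods avoid such population paradoxes. They also showed that the D'Hondt method is the only divisor method that respects lower quota. These theorems are persuasive because they assume no formula for allocating seats.

Brill, Laslier, and Skowron (2018) connected this theory to elections in which voters approve individual candidates. They observed that every approval-based multiwinner rule induces an apportionment method, and they proved that Thiele rules with positive, non-increasing weights induce divisor methods. The correspondence is many-to-one. Proportional Approval Voting (PAV), its sequential variant, and two rules of Phragmén all induce the D'Hondt method. This raises the question of which extensions keep the property that justifies divisor methods, once voters can cross party lines.

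We answer this question using only a special case of the Balinski–Young axiom, in which a single voter joins the election. For a rule without ties, it reads as follows: *if a new voter changes the committee, then she approves more members of the new committee than of the old one.* We call this population monotonicity. Throughout, rules are anonymous, the supply of candidates is unbounded, and unapproved candidates play no role. Our results hold for each committee size separately.

- A homogeneous, population monotone rule that satisfies proportional justified representation for the Droop quota is PAV, up to tie-breaking (Theorem 1). Every such rule therefore exhibits the Alabama paradox as the committee size varies, although the D'Hondt method does not.
- The neutral, homogeneous, continuous, population monotone rules are exactly the *power rules* defined in Section 2.3 (Theorem 2). Among them, the Thiele rules with positive weights are exactly those that are independent of losers.
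- The power rules that extend a given divisor method with positive divisors form an explicit one-parameter family (Theorem 3). The Thiele rule identified by Brill, Laslier, and Skowron is the member with exponent one.

The published characterizations of PAV that we know of take one of two routes. Some start inside the class of Thiele rules (Aziz et al., 2017; Sánchez-Fernández et al., 2017; Brill et al., 2018). The others assume *consistency*, which prescribes the outcome when two electorates with a common winner are merged. The closest results are of the second kind. Lackner and Skowron (2021) characterize consistent rules that rank committees, and Dong and Lederer (2024) characterize Thiele rules among consistent rules that select committees. Papasotiropoulos and Schierreich (2026) study the computational cost of consistency.

Consistency makes winning regions convex, and linear scores then come from separating hyperplanes. Population monotonicity gives no convexity, and power rules are in general not linear. In Theorem 1, the linear score is forced by proportionality together with a condition on one voter at a time. On the other hand, the consistency-based characterizations hold for a fixed candidate set, so ours do not formally imply them.

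Section 2 introduces the model. Section 3 derives a score from population monotonicity. Section 4 proves the three theorems, and Section 5 concludes. The appendix examines the assumptions of Theorem 1.

## 2 Multiwinner Rules, Divisor Methods, and Population Monotonicity

### 2.1 Multiwinner Rules and Divisor Methods

Fix an infinite set of potential candidates and a committee size $k\ge1$. A *committee* is a set of $k$ candidates, and a *ballot* is a finite nonempty set of candidates. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$.

A *profile* $v$ specifies the number $v_A$ of voters casting each ballot $A$, with a finite total $v_+$. The set of candidates approved by some voter is $C(v)$. The profile consisting of one ballot $A$ is $\langle A\rangle$. We use the abbreviations $\langle a\rangle$ and $\langle a,b\rangle$, and we set $\langle\emptyset\rangle=0$.

An *instance* is a profile with $|C(v)|\ge k$. A *rule* $R$ maps every instance $v$ to a nonempty set $R(v)$ of committees contained in $C(v)$. Anonymity and the irrelevance of unapproved candidates are thus part of the model.

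**Definition 1 (Thiele rules).** The *Thiele rule* with weights $w_1,\dots,w_k$ selects the committees $W$ that maximize $\sum_A v_A\sum_{j=1}^{|A\cap W|}w_j$. *PAV* is the Thiele rule with $w_j=1/j$.

An instance is a *party-list instance* if its distinct ballots are pairwise disjoint. Its ballots are then called parties.

**Definition 2 (Divisor methods).** Let $0<d(0)\le d(1)\le\cdots$. The *divisor method based on $d$* awards seats one at a time. Each seat goes to a party $A$ with the largest quotient $v_A/d(s_A)$, where $s_A$ is its current number of seats, among the parties with $s_A<|A|$. A rule *extends* the method if, on every party-list instance, it selects exactly the committees whose seat distributions can arise in this way.

The D'Hondt method has $d(s)=s+1$. Unlike Brill et al. (2018), who use lists of length $k$, we allow lists of every length.

### 2.2 Properties of Multiwinner Rules

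**Definition 3.** A rule $R$ is

- *neutral* if it commutes with permutations of the candidates;
- *homogeneous* if $R(Mv)=R(v)$ for every instance $v$ and positive integer $M$;
- *continuous* if, for every instance $v$ and profile $v'$, we have $R(Mv+v')\subseteq R(v)$ for all sufficiently large $M$;
- *independent of losers* if a winning committee remains winning when candidates outside it are deleted from some ballots, with empty ballots discarded.

Continuity is taken from Young (1975), and independence of losers from Dong and Lederer (2024). The next property is the Droop version of an axiom of Sánchez-Fernández et al. (2017); see Casey and Elkind (2025).

**Definition 4.** A rule satisfies *Droop proportional justified representation (Droop PJR)* if the following holds for every instance $v$ and every $\ell\le k$. Whenever a group of more than $\ell v_+/(k+1)$ voters has at least $\ell$ commonly approved candidates, every winning committee contains at least $\ell$ candidates approved by some member of the group.

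Many rules have this property, including PAV (Janson, 2018), Phragmén's sequential rule (Brill et al., 2024), and a variant of the Method of Equal Shares (Casey and Elkind, 2025).

**Definition 5.** A rule $R$ is *population monotone* if, for every instance $v$, ballot $A$, and committees $W\in R(v)$ and $W'\in R(v+\langle A\rangle)$,

- **(M1)** $|A\cap W'|\ge|A\cap W|$, and
- **(M2)** if equality holds, then $W\in R(v+\langle A\rangle)$ and $W'\in R(v)$.

Condition (M1) is a form of participation. It also says that a new voter breaks ties in her own favor, which excludes rules such as Chamberlin–Courant. Bullinger et al. (2024), building on Sánchez-Fernández and Fisteus (2019), show that sequential PAV, Phragmén's sequential rule, and the Method of Equal Shares fail participation. Condition (M2) is a variable-electorate form of non-bossiness (Satterthwaite and Sonnenschein, 1981).

Balinski and Young require that, apart from ties, one party does not lose a seat to another unless the ratio of their votes decreases. If a single vote is added to party $A$, the pairs involving $A$ give (M1), and the other pairs give (M2), up to the treatment of ties.

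**Example 1.** With three seats, the largest remainder method maps the votes $(1,18,3)$ to the seats $(0,3,0)$, and the votes $(2,18,3)$ to $(0,2,1)$. The new voter gains nothing but moves a seat between two other parties, in violation of (M2).

### 2.3 Power Rules

**Definition 6 (Power rules).** Let $0<\gamma<\infty$, and let $w_{m,j}>0$ for all $m\ge1$ and $1\le j\le\min(m,k)$. The *power rule* with these parameters selects the committees that maximize
$$\Phi_v(W)=\sum_A\ \sum_{j=1}^{|A\cap W|}\bigl(v_A\,w_{|A|,j}\bigr)^\gamma .$$

Since the weights are positive, replacing an unapproved member by an approved candidate increases the score. Maximizers over all committees therefore lie in $C(v)$.

**Proposition 1.** *Every power rule is neutral, homogeneous, continuous, and population monotone. It remains homogeneous and population monotone if ties are broken by a fixed linear order on committees.*

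*Proof.* Neutrality and homogeneity are immediate. Continuity holds because $M^{-\gamma}\Phi_{Mv+v'}$ converges to $\Phi_v$ on the finitely many committees in $C(v+v')$.

The increment $\Delta(X)=\Phi_{v+\langle A\rangle}(X)-\Phi_v(X)$ is a strictly increasing function of $|A\cap X|$. If $W$ maximizes $\Phi_v$ and $W'$ maximizes $\Phi_{v+\langle A\rangle}$, then
$$\Delta(W')-\Delta(W)\ \ge\ \Phi_v(W)-\Phi_v(W')\ \ge\ 0 .$$
This gives (M1). If $|A\cap W|=|A\cap W'|$, both inequalities are equalities, so both committees are maximizers in both elections. This gives (M2), and under a fixed tie-breaking order it forces $W=W'$. ∎

## 3 From Population Monotonicity to Scores

We derive a score in three stages. We first restrict the rule to small families of committees. We then measure the support of a candidate by the number of votes that an outsider needs to defeat her. Finally, we pass from exchanges of single candidates to comparisons of arbitrary committees.

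The following observation applies to any map satisfying (M1) and (M2).

**Lemma 1.** *Let $W\in R(v)$, and suppose that $|A\cap W|\ge|A\cap X|$ for all $X\in R(v+\langle A\rangle)$. Then*
$$R(v+\langle A\rangle)=\{X\in R(v):|A\cap X|=|A\cap W|\}.$$

*Proof.* Every $X$ on the left has $|A\cap X|=|A\cap W|$ by (M1), and so belongs to $R(v)$ by (M2). For the reverse inclusion, apply (M2) to a committee on the right and any committee on the left. ∎

### 3.1 Restricting a Rule to an Interval

For disjoint finite sets $L$ and $B$ with $|L|<k\le|L|+|B|$, the *interval* $I(L,B)$ consists of the committees $W$ with $L\subseteq W\subseteq L\cup B$.

**Definition 7.** A homogeneous, population monotone rule is *regular* if it satisfies the following conditions.

- **(R1)** For every profile $v$ and set $L$ with $|L|<k\le|C(v)\cup L|$, there is $M\ge1$ such that all committees in $R(v+M\langle L\rangle)$ contain $L$.
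- **(R2)** For every profile $v$ and interval $I(L,B)$, there are $M,M'\ge1$ with $R(v+M\langle B\rangle+M'\langle L\rangle)\subseteq I(L,B)$.
- **(R3)** For every committee $W$, candidate $c\notin W$, and integers $p>q\ge1$, we have $W\in R\bigl(p\sum_{a\in W}\langle a\rangle+q\langle c\rangle\bigr)$.

In Section 4 we derive regularity from the hypotheses of each theorem. For the rest of this section, $R$ is regular. The next construction resembles the familiar device of moving alternatives to the top of all ballots (Gibbard, 1973), except that we add voters instead.

**Lemma 2.** *For every interval $I$, there is a homogeneous, population monotone map $R_I$ from profiles to nonempty subsets of $I$ such that:*

*(a) $R_I(v)=R(v)\cap I$ whenever $v$ is an instance and this intersection is nonempty;*

*(b) $R_I(v+\langle A\rangle)=R_I(v)$ whenever $|A\cap X|$ is constant over $X\in I$;*

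*(c) for every interval $J\subseteq I$, we have $R_J(v)=R_I(v)\cap J$ whenever this intersection is nonempty.*

*Proof.* Let $I=I(L,B)$. Suppose first that $|C(v)\cup L|\ge k$. By (R1) and Lemma 1, the set $R(v+M\langle L\rangle)$ is constant for large $M$. Call it $R_L(v)$. All its committees contain $L$. Each requirement of homogeneity or population monotonicity involves only two profiles, so $R_L$ inherits both properties.

Now let $v$ be any profile. By (R2), we have $R_L(v+M\langle B\rangle)\subseteq I$ for some $M\ge 1$. Among committees containing $L$, those in $I$ have the most members in $B$. By Lemma 1, the set does not change when $M$ increases further. Call it $R_I(v)$. It inherits the two properties in the same way. By construction,
$$R_I(v)=R(v+z)\quad\text{for some profile } z=M\langle B\rangle+M'\langle L\rangle. \tag{1}$$

For (a), apply Lemma 1 twice. Adding $L$ leaves exactly those committees of $R(v)$ that contain $L$, and then adding $B$ leaves exactly those in $I$. Part (b) is Lemma 1 for $R_I$. For (c), take $z$ from (1). Its ballots have constant intersection sizes on $J$, so (b) and (a) give $R_J(v)=R_J(v+z)=R(v+z)\cap J$. ∎

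By homogeneity, $R_I$ extends to profiles with nonnegative rational entries.

From now on, $S$ denotes a set of $k-1$ candidates. For distinct $a,b\notin S$, we call $S+a$ and $S+b$ *adjacent*. Together they form the interval $I=I(S,\{a,b\})$. We write $S+a\succeq_v S+b$ if $S+a\in R_I(v)$, and $S+a\succ_v S+b$ if $R_I(v)=\{S+a\}$. These comparisons have five properties.

- **(C1)** The comparison depends only on ballots containing exactly one of $a$ and $b$.
- **(C2)** If $S+a\succeq_vS+b$, then adding a positive amount of a ballot that contains $a$ but not $b$ gives $S+a\succ S+b$.
- **(C3)** If $W\in R(v)$, then $W\succeq_vW'$ for every adjacent $W'$. The same holds if $W\in R_I(v)$ and $W'\in I$.
- **(C4)** The relation $\succeq_v$ is transitive on any three pairwise adjacent committees.
- **(C5)** If $p>q\ge0$, then $S+a\succ S+b$ in $p\langle a\rangle+q\langle b\rangle$.

Properties (C1) and (C3) follow from Lemma 2, and (C2) follows from (M1).

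For (C4), three pairwise adjacent committees either share $k-1$ members or lie in a set of $k+1$ candidates. In both cases they form an interval $I$. Suppose that $W_1\succeq W_2\succeq W_3$. By Lemma 2(c), $W_3\in R_I(v)$ implies $W_2\in R_I(v)$, which implies $W_1\in R_I(v)$. Since $R_I(v)$ is nonempty, it contains $W_1$, and so $W_1\succeq W_3$.

For (C5), choose a rational $q'$ with $q<q'<p$. By (R3), (C3), and (C1), we have $S+a\succeq S+b$ in $p\langle a\rangle+q'\langle b\rangle$. By (C2), this excludes $S+b\succeq S+a$ in $p\langle a\rangle+q\langle b\rangle$.

### 3.2 The Value of a Candidate's Support

An *$a$-profile* is a profile in which every ballot contains $a$. A profile *avoids* $b$ if none of its ballots contains $b$. We write $v^a$ for the part of $v$ consisting of the ballots that contain $a$.

Let $a\notin S$, let $x$ be a rational $a$-profile, and choose $c\notin S\cup C(x)\cup\{a\}$. Define the *value*
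$$F_{S,a}(x)=\inf\{t\in\mathbb Q_{\ge0}: S+c\succ S+a\ \text{ in }\ x+t\langle c\rangle\}.$$
The value is finite by (R2) with $L=S$ and $B=\{c\}$, together with (C1)–(C3). By (C2), the committee $S+c$ is strictly preferred when $t$ exceeds the value, and $S+a$ is strictly preferred when $t$ is below it.

The choice of $c$ is irrelevant. Suppose that $t$ exceeds the value defined using $c$, let $t'>t$, and let $c'$ be another admissible candidate. In $x+t\langle c\rangle+t'\langle c'\rangle$ we have $S+c'\succ S+c\succ S+a$. By (C4) and (C1), the value defined using $c'$ is at most $t'$. Symmetry gives equality of the two values.

By (C2), homogeneity, and (C5), the function $F_{S,a}$ is non-decreasing in every entry and satisfies $F_{S,a}(tx)=tF_{S,a}(x)$ and $F_{S,a}(t\langle a\rangle)=t$.

**Lemma 3.** *If $F_{S,a}(v^a)>F_{S,b}(v^b)$, then $S+a\succ_vS+b$.*

*Proof.* Choose a rational $t$ strictly between the two values and a new candidate $c$. In $v+t\langle c\rangle$ we have $S+a\succ S+c\succ S+b$. Apply (C4) and (C1). ∎

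The next lemma allows us to replace a group of ballots by a single number.

**Lemma 4.** *Let $a\notin S$ and $b\ne a$. Let $x$ and $z$ be rational $a$-profiles such that $x$ avoids $b$ and every ballot of $z$ contains $b$.*

*(a) If $b\in S$ and $c\notin S\cup C(x)\cup\{a\}$, then $F_{S,a}(x)=F_{S-b+c,\,a}(x)$.*

*(b) Let $S'=S$ if $b\notin S$, and $S'=S-b+a$ otherwise. For rational $t\ge0$,*
$$t<F_{S,a}(x)\ \Longrightarrow\ F_{S',b}(t\langle b\rangle+z)\le F_{S,a}(x+z),$$
$$t>F_{S,a}(x)\ \Longrightarrow\ F_{S',b}(t\langle b\rangle+z)\ge F_{S,a}(x+z).$$

*Proof.* When $b\in S$, put $T=S-b$ and write $W_{ab}=T+a+b$, and similarly $W_{ac}$ and $W_{bc}$.

(a) Suppose that $F_{T+b,a}(x)<t'<t<F_{T+c,a}(x)$ for rational $t$ and $t'$. In $x+t\langle b\rangle+t'\langle c\rangle$, the three inequalities give $W_{bc}\succ W_{ab}$, $W_{ab}\succ W_{ac}$, and $W_{ac}\succ W_{bc}$, respectively. This contradicts (C4). Exchanging $b$ and $c$ excludes the opposite strict inequality between the values.

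(b) Suppose first that $b\notin S$, and consider $x+z+t\langle b\rangle$. By (C1), the comparison of $S+a$ and $S+b$ ignores $z$. So it favors $S+a$ if $t<F_{S,a}(x)$, and $S+b$ if $t>F_{S,a}(x)$. Both implications now follow from Lemma 3.

Suppose next that $b\in S$. Take a new candidate $c$ and consider $x+z+t\langle b\rangle+r\langle c\rangle$ for rational $r\ge0$. In each line below, the committee that corresponds to the larger number is strictly preferred:

- $W_{ab}$ against $W_{bc}$: compare $F_{S,a}(x+z)$ with $r$;
- $W_{ac}$ against $W_{bc}$: compare $F_{S,a}(x)$ with $t$, by (C1) and part (a);
- $W_{ab}$ against $W_{ac}$: compare $F_{S',b}(t\langle b\rangle+z)$ with $r$.

If either implication fails, choose $r$ strictly between the two values in its conclusion. The three comparisons then form a strict cycle, contradicting (C4). ∎

We extend $F=F_{S,a}$ to $a$-profiles with nonnegative real entries by $F(x)=\sup\{F(y):y\le x,\ y\text{ rational}\}$. The extension is non-decreasing. It satisfies $F(tx)=tF(x)$ for rational $t\ge0$, and hence, by monotonicity, for real $t\ge0$.

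**Lemma 5.** *Let $b\ne a$, and let $x,x',z$ be real $a$-profiles such that $x$ and $x'$ avoid $b$ and every ballot of $z$ contains $b$. If $F(x')\le F(x)$ and $F(x)>0$, then $F(x'+z)\le F(x+z)$.*

*Proof.* Fix a rational $\rho>1$. Choose rational profiles with $y\le x\le\rho y$, $\ y'\le x'\le\rho y'$, and $u\le z\le\rho u$. Then $F(y')\le F(x)<F(\rho^2y)$. Applying Lemma 4(b) twice, with the same $t$ strictly between $F(y')$ and $F(\rho^2y)$, gives $F(y'+u)\le F(\rho^2y+u)$. Hence
$$F(x'+z)\le\rho F(y'+u)\le\rho^3F(x+z).$$
Let $\rho$ tend to $1$. ∎

### 3.3 From Single Exchanges to Optimal Committees

We now show that the behavior of the value on just two ballots determines the form of the whole rule. The first step is in the spirit of the separability theory of Gorman (1968).

**Proposition 2.** *Let $R$ be regular. Suppose that there are $\gamma,\mu\in(0,\infty)$ such that*
$$F_{S,a}\bigl(r\langle a\rangle+t\langle a,b\rangle\bigr)^\gamma=r^\gamma+(\mu t)^\gamma \tag{2}$$
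*for all $S$, all distinct $a,b\notin S$, and all real $r,t\ge0$. Then there are weights $w_{A,j}>0$, with $w_{\{a\},1}=1$ for all $a$, such that*
$$F_{S,a}(x)^\gamma=\sum_A\bigl(x_A\,w_{A,|A\cap S|+1}\bigr)^\gamma, \tag{3}$$
*and every committee in $R(v)$ maximizes $\Phi_v(W)=\sum_A\sum_{j=1}^{|A\cap W|}(v_Aw_{A,j})^\gamma$. If $R$ is also continuous, then $R(v)$ contains all maximizers.*

*Proof.*

**Step 1: additivity.** Fix $S$ and $a$. Write $F=F_{S,a}$ and $r\oplus t=(r^\gamma+t^\gamma)^{1/\gamma}$. For $c\notin S+a$, let $P_c=\mu^{-1}\langle a,c\rangle$, so that $F(tP_c)=t$.

Let $x$ avoid $c$. For every $r>F(x)$, Lemma 5 and (2) give $F(x+tP_c)\le F(r\langle a\rangle+tP_c)=r\oplus t$. Thus $F(x+tP_c)\le F(x)\oplus t$. The reverse inequality follows from Lemma 5 if $F(x)>0$, and from monotonicity if $F(x)=0$. So $F(x+tP_c)=F(x)\oplus t$.

Now let $b\ne a$ be arbitrary, let $x$ avoid $b$, and let every ballot of $z$ contain $b$. For a new candidate $c$, we have just shown that $F(rP_c+z)=r\oplus F(z)$. Repeating the argument, this time comparing $x$ with $rP_c$, gives
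$$F(x+z)=F(x)\oplus F(z).$$
Any two distinct ballots containing $a$ differ in some candidate $b\neq a$. Splitting a profile according to $b$ and using induction on the number of distinct ballots, we obtain
$$F_{S,a}(x)^\gamma=\sum_A\bigl(x_A\,F_{S,a}(\langle A\rangle)\bigr)^\gamma. \tag{4}$$

**Step 2: the weights.** Fix $A$. We claim that $F_{S,a}(\langle A\rangle)$, for $a\in A\setminus S$, depends only on $|A\cap S|$.

By Lemma 4(a), any member of $S\setminus A$ can be replaced by another candidate outside $S\cup A$. Next, let $b\in A-a$. Lemma 4(b) with $x=0$ gives $F_{S',b}(t\langle b\rangle+\langle A\rangle)\ge F_{S,a}(\langle A\rangle)$ for all rational $t>0$. Letting $t\to0$ and using (4), we get $F_{S',b}(\langle A\rangle)\ge F_{S,a}(\langle A\rangle)$. Transposing $a$ and $b$ exchanges $(S,a)$ and $(S',b)$, so equality holds.

We can therefore move the distinguished candidate freely within $A\setminus S$, and we can exchange her with any member of $A\cap S$. These moves prove the claim. For $1\le j\le\min(|A|,k)$, let $w_{A,j}$ be the common value when $|A\cap S|=j-1$. Then (4) becomes (3).

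To see that $w_{A,j}>0$, choose a set $L$ of $k-j$ candidates outside $A$, and choose $c\notin A\cup L$. By (R2), some profile $\langle c\rangle+M\langle A\rangle+M'\langle L\rangle$ has a winning committee consisting of $L$ and $j$ members of $A$. Comparing one of these members with $c$ gives $Mw_{A,j}\ge1$, by (C3).

**Step 3: global optimality.** We prove the following claim by induction on $r$, for all intervals $I$ and rational profiles $v$:

> If $W'\in R_I(v)$, $W\in I$, and $|W\setminus W'|\le r$, then $\Phi_v(W)\le\Phi_v(W')$.

By (3), we have $\Phi_v(S+a)-\Phi_v(S+b)=F_{S,a}(v^a)^\gamma-F_{S,b}(v^b)^\gamma$. The case $r=1$ thus follows from Lemma 3 and (C3).

Let $|W\setminus W'|=r\ge2$, and suppose that $\delta=\Phi_v(W)-\Phi_v(W')>0$. Let $J$ be the interval of committees between $W\cap W'$ and $W\cup W'$. By Lemma 2(c), we have $W'\in R_J(v)$. Call the other committees, those in $J\setminus\{W,W'\}$, *intermediate*. Each of them differs from $W$, and from $W'$, in fewer than $r$ members.

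Choose $a\in W\setminus W'$ and $b\in W'\setminus W$, and put $v(t)=v+t\langle a,b\rangle$. The added voters approve one member of $W$ and one of $W'$, so the score difference remains $\delta$. Define
$$g(t)=\max_{X\text{ intermediate}}\Phi_{v(t)}(X)-\Phi_{v(t)}(W').$$
This function is continuous, and $g(0)\le0$ by induction. Since $r\ge2$, some intermediate committee contains both $a$ and $b$. As $w_{\{a,b\},2}>0$, it follows that $g(t)\to\infty$. Hence there is a rational $\tau>0$ with $g(\tau)>0$ and $g<\delta$ on $[0,\tau]$.

For rational $t\in[0,\tau]$, every intermediate committee has a lower score than $W$. By induction, $R_J(v(t))\subseteq\{W,W'\}$. Clear denominators and add the ballots $\{a,b\}$ one at a time. By Lemma 1, none of them changes the outcome. Thus $W'\in R_J(v(\tau))$. But $g(\tau)>0$, which contradicts the induction hypothesis. This proves the claim.

Any two committees lie in a common interval. By Lemma 2(a), every committee in $R(v)$ therefore maximizes $\Phi_v$.

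**Step 4: ties.** If $W$ maximizes $\Phi_v$, then it is the unique maximizer of $\Phi_{Mv+\langle W\rangle}$ for every $M$. If $R$ is continuous, then $\{W\}=R(Mv+\langle W\rangle)\subseteq R(v)$ for large $M$. ∎

## 4 Population Monotone Rules as Extensions of Apportionment Methods

### 4.1 Proportional Approval Voting

Our first theorem is the analogue, for approval ballots, of the characterization of the D'Hondt method by population monotonicity and lower quota.

**Theorem 1.** *If a rule $R$ is homogeneous, population monotone, and satisfies Droop PJR, then $R(v)\subseteq\mathrm{PAV}(v)$ for every instance $v$. Conversely, PAV has these three properties, with or without a fixed tie-breaking order on committees.*

*Proof.* The converse follows from Proposition 1 and the fact that PAV satisfies Droop PJR, whose proof is recalled in the appendix. Now let $R$ have the three properties.

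**Step 1: regularity.** For (R1), if $L\neq\emptyset$ and $M$ is large, the voters casting $L$ form more than a fraction $|L|/(k+1)$ of the electorate.

For (R2), take $N>v_+$, and add $N(k-|L|)$ ballots $B$ and $N|L|$ ballots $L$. There are then fewer than $(k+1)N$ voters. Droop PJR requires all of $L$ and $k-|L|$ members of $B$ to be elected.

For (R3), there are fewer than $(k+1)p$ voters, so every member of $W$ must be elected.

**Step 2: equation (2) holds with $\gamma=\mu=1$.** Let $x$ be an integer $a$-profile, let $c$ be a new candidate, and put $t=x_++1$. In $x+t\langle c\rangle+t\sum_{s\in S}\langle s\rangle$, Droop PJR forces the committee $S+c$. Hence $F_{S,a}(x)\le x_++1$. Applying this to multiples of $x$ gives
$$F_{S,a}(x)\le x_+ . \tag{5}$$

Suppose in addition that $x\ne0$, that its ballots are disjoint from $S$, and that $a$ is their only common candidate. For $N\ge2$, consider
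$$Nx+(Nx_+-1)\langle c\rangle+Nx_+\sum_{s\in S}\langle s\rangle .$$
This profile has $(k+1)Nx_+-1$ voters. By Droop PJR, a winning committee has the form $S+b$ with $b\in C(x)$. By (C3) and (5),
$$Nx_+-1\le F_{S,b}(Nx^b)\le N(x^b)_+ .$$
Thus every ballot of $x$ contains $b$, and so $b=a$. Letting $N$ grow gives $F_{S,a}(x)=x_+$.

In particular, for distinct $b,b'\notin S+a$ and rational $r>0$ and $t\ge0$,
$$F_{S,a}(r\langle a\rangle+t\langle a,b\rangle)=r+t,\qquad F_{S,a}(\langle a,b\rangle+\langle a,b'\rangle)=2 .$$
It remains to treat $r=0$. For every rational $q>F_{S,a}(\langle a,b\rangle)$, Lemma 5 gives $2\le F_{S,a}(q\langle a\rangle+\langle a,b'\rangle)=q+1$. Together with (5), this shows that $F_{S,a}(\langle a,b\rangle)=1$. So (2) holds for rational $r,t\ge 0$, and hence for real ones.

**Step 3: the weights are harmonic.** By Proposition 2, winning committees maximize $\sum_Av_A\sum_{j\le|A\cap W|}w_{A,j}$, and singleton ballots have weight $1$. As in Theorem 2 of Brill et al. (2018), we determine each weight from two party-list instances.

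Fix $A$ and $j\le\min(|A|,k)$. Choose a set $L$ of $k-j$ candidates outside $A$, a further candidate $c$, and an integer $N\ge2$. Each of the profiles
$$(jN-1)\langle A\rangle+N\langle c\rangle+N\sum_{s\in L}\langle s\rangle,\qquad jN\langle A\rangle+(N-1)\langle c\rangle+N\sum_{s\in L}\langle s\rangle$$
has $(k+1)N-1$ voters.

In the first, Droop PJR elects $L+c$, which leaves $j-1$ seats for $A$. Replacing $c$ by another member of $A$ cannot increase the score, so $(jN-1)w_{A,j}\le N$. In the second, Droop PJR elects $L$ and $j$ members of $A$, so $jNw_{A,j}\ge N-1$. Letting $N$ grow gives $w_{A,j}=1/j$. ∎

Droop PJR only bounds the representation of cohesive groups from below. Combined with the other two properties, it forces exact maximization of the PAV score on every profile. In particular, if the three properties hold for all $k$, then finding a winning committee is NP-hard, because this is so for PAV (Aziz et al., 2015).

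The D'Hondt method also avoids the Alabama paradox: enlarging the parliament never costs a party a seat. This combination of properties does not survive the removal of party lists.

**Corollary 1.** *Suppose that rules for committee sizes $k$ and $k+1$ are both homogeneous and population monotone, and both satisfy Droop PJR. Then there is a profile in which no winning committee of size $k$ is contained in a winning committee of size $k+1$.*

*Proof.* Take $2\langle a\rangle+3\langle a,c\rangle+3\langle b,c\rangle+2\langle b\rangle+10\sum_{s\in S}\langle s\rangle$, where $S$ consists of $k-1$ further candidates. The unique PAV committees are $S+c$ and $S+a+b$. ∎

### 4.2 The Classification of Population Monotone Rules

We now drop proportionality and assume neutrality and continuity instead.

**Theorem 2.** *A neutral, homogeneous, continuous rule is population monotone if and only if it is a power rule. Its exponent is unique, and its weights are unique up to a common positive factor.*

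*Proof.* One direction is Proposition 1. Let $R$ have all four properties.

**Step 1: regularity.** For (R1), let $U=C(v)\cup L$. By neutrality, all committees in $U$ win in $\langle U\rangle$. By Lemma 1, the winners in $\langle U\rangle+\langle L\rangle$ are those containing $L$. By continuity, all winners in $v+M\langle L\rangle+M\langle U\rangle$ contain $L$ for large $M$. Now remove the ballots $U$ one at a time. All winners are subsets of $U$ throughout, so the outcome does not change, by Lemma 1.

For (R2), use (R1) to find $z=\langle B\rangle+M_0\langle L\rangle$ with $R(z)\subseteq I(L,B)$. Continuity gives $R(v+Mz)\subseteq I(L,B)$ for large $M$.

For (R3), neutrality shows that $W$ wins when all $k+1$ candidates have $q$ votes. By Lemma 1, it still wins after singleton ballots for its members are added.

**Step 2: strict comparisons are robust.** Suppose that $W\succ_vW'$, and let $v'$ be any profile, with $v$ and $v'$ both integer. By (1), we have $R(v+z)=\{W\}$ for a profile $z$ that is irrelevant to this comparison. Continuity gives $R(Mv+Mz+v')=\{W\}$ for large $M$. By Lemma 2,
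$$W\succ_{Mv+v'}W'\quad\text{for large }M. \tag{6}$$

**Step 3: equation (2).** The comparisons and values inherit neutrality from $R$. Fix $S$ and $a$, write $F=F_{S,a}$, and let $b,b',b'',c,c'$ be distinct candidates outside $S+a$.

Put $\mu=F(\langle a,b\rangle)$. The committees $S+a$ and $S+c$ tie in the empty profile, so $S+a\succ S+c$ in $\langle a,b\rangle$ by (C2). By (6), the same holds in $M\langle a,b\rangle+\langle c\rangle$ for some $M$. Hence $\mu>0$. Define
$$P_b=\mu^{-1}\langle a,b\rangle,\qquad r\oplus t=F(r\langle a\rangle+tP_b).$$
By neutrality, neither $\mu$ nor this operation depends on $S$, $a$, or $b$. The operation is non-decreasing and homogeneous.

By Lemma 5, we have $F(x+tP_b)=F(x)\oplus t$ whenever $x$ avoids $b$ and either $x=0$ or $F(x)>0$. Evaluating $F(rP_b+sP_{b'})$ and $F(rP_b+sP_{b'}+tP_{b''})$ in different orders shows that $\oplus$ is commutative and associative.

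Next, $S+a$ and $S+c$ tie in $\langle a,b\rangle+\langle c,c'\rangle$ by neutrality. Adding $\langle a,b'\rangle$ makes $S+a$ strictly preferred. By (6), it is still strictly preferred in
$$M\langle a,b\rangle+M\langle a,b'\rangle+(M+1)\langle c,c'\rangle$$
for some $M$. Lemma 3 gives $M(1\oplus1)\ge M+1$, so $1\oplus1>1$.

We finish with a classical argument of Bohnenblust (1940). Let $h(n)=1\oplus\dots\oplus1$, with $n$ terms. Then $h$ is non-decreasing, $h(m+n)=h(m)\oplus h(n)$, and $h(mn)=h(m)h(n)$. Write $h(2)=2^{1/\gamma}$ with $0<\gamma<\infty$. If $2^i\le n^\ell<2^{i+1}$, then $2^{i/\gamma}\le h(n)^\ell\le2^{(i+1)/\gamma}$. Letting $\ell$ grow gives $h(n)=n^{1/\gamma}$. Therefore $m^{1/\gamma}\oplus n^{1/\gamma}=(m+n)^{1/\gamma}$. Homogeneity and monotonicity extend this to $r\oplus t=(r^\gamma+t^\gamma)^{1/\gamma}$ for all $r,t\ge0$, which is (2).

**Step 4: conclusion.** By Proposition 2, $R$ selects exactly the maximizers of $\Phi_v$. By neutrality, $w_{A,j}$ depends on $A$ only through $|A|$. So $R$ is a power rule.

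For uniqueness, consider any representation of $R$ as a power rule, scaled so that $w_{1,1}=1$. By (1), the map $R_I$ maximizes its score over $I$. The values are therefore given by (3) with its parameters. Since $R$ determines the values, single ballots determine the weights, and $F_{S,a}(\langle a,b\rangle+\langle a,b'\rangle)=2^{1/\gamma}w_{2,1}$ determines $\gamma$. ∎

**Corollary 2.** *A rule is neutral, homogeneous, continuous, population monotone, and independent of losers if and only if it is a Thiele rule with positive weights.*

*Proof.* Such Thiele rules are power rules. Deleting losers preserves the score of the winner and raises no other score, so they are independent of losers.

Conversely, let $R$ have the five properties. Let $x'$ arise from a rational $a$-profile $x$ by deleting candidates outside $S+a$. Consider the comparison of $S+a$ with $S+c$ in $x+t\langle c\rangle$, where $c$ is new. After clearing denominators, (1) realizes this comparison as an outcome of $R$. The deleted candidates belong to neither committee, so a weakly preferred committee remains weakly preferred when $x$ is replaced by $x'$. Hence $F_{S,a}(x')=F_{S,a}(x)$.

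For single ballots, this gives $w_{m,j}=w_{j,j}$. It also gives $2^{1/\gamma}=F_{S,a}(\langle a\rangle+\langle a,b\rangle)=F_{S,a}(2\langle a\rangle)=2$, so $\gamma=1$. ∎

### 4.3 The Extensions of a Divisor Method

For a divisor sequence $d$ and $\gamma>0$, let $R_{d,\gamma}$ be the power rule that maximizes
$$\sum_A\ \sum_{j=1}^{|A\cap W|}\left(\frac{v_A}{d(j-1)}\right)^{\gamma}.$$
Brill et al. (2018) showed that the Thiele rule $R_{d,1}$ induces the divisor method based on $d$. We can now list all other extensions that have the properties of Theorem 2.

**Theorem 3.** *Let $0<d(0)\le d(1)\le\cdots$. The neutral, homogeneous, continuous, population monotone rules that extend the divisor method based on $d$ are exactly the rules $R_{d,\gamma}$ with $0<\gamma<\infty$. These rules are pairwise distinct.*

*Proof.* On a party-list instance, the divisor method selects $k$ largest quotients $v_A/d(j-1)$ with $j\le|A|$. This is equivalent to maximizing the sum of their $\gamma$-th powers. So $R_{d,\gamma}$ extends the method, and Theorem 2 gives its other properties and distinctness.

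Conversely, any such extension is a power rule by Theorem 2. Scale its weights so that $w_{1,1}=1/d(0)$. Fix $m$ and $j\le\min(m,k)$. Consider a party $A$ with $m$ candidates and $p$ votes, and a party $\{c\}$ with $q$ votes. Add $k-j$ singleton parties with so many votes that both the rule and the method elect them.

Either $A$ receives all $j$ remaining seats, or $c$ receives one of them. The rule decides by comparing $pw_{m,j}$ with $q/d(0)$, and the method by comparing $p/d(j-1)$ with $q/d(0)$. Agreement for all positive integers $p$ and $q$ forces $w_{m,j}=1/d(j-1)$. ∎

**Example 2.** For $d(s)=(s+1)^2$, the rule $R_{d,1}$ is the Thiele rule with weights $(1,\frac14,\frac19,\dots)$, which Brill et al. (2018) proposed for Penrose's square-root condition. The rule $R_{d,1/2}$ applies PAV to the square roots of the ballot counts. The two rules agree on all party-list instances, but not in general.

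The exponent cannot be seen on party lists, but it matters greatly elsewhere. Recall that *justified representation* (Aziz et al., 2017) requires that, in any group of at least $v_+/k$ voters with a commonly approved candidate, some voter approves a committee member.

**Proposition 3.** *Let $R$ be a power rule with $\gamma\ne1$, and let $\varepsilon>0$. There is an instance in which more than a fraction $1-\varepsilon$ of the voters approve a common candidate, but none of them approves any member of a winning committee.*

*Proof.* Let $D$ be a sufficiently large constant, depending only on the rule.

If $\gamma>1$, take $M$ voters with distinct ballots $\{a,b_i\}$, and $k$ further candidates with $\lceil DM^{1/\gamma}\rceil$ singleton ballots each. A committee containing $a$ or some $b_i$ omits one of these $k$ candidates. Exchanging the two loses at most $M\max_jw_{2,j}^\gamma$ and gains at least $M(Dw_{1,1})^\gamma$.

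If $\gamma<1$, take $M$ ballots $\{a\}$ and $k$ further candidates. Let each of them appear on $\lceil DM^\gamma\rceil$ two-element ballots, with a new partner on every ballot. A committee containing $a$ omits one of these $k$ candidates. Exchanging the two loses $(Mw_{1,1})^\gamma$ and gains at least $DM^\gamma\min_jw_{2,j}^\gamma$.

In both cases, the exchange increases the score, and only $o(M)$ voters do not approve $a$. ∎

Since PAV satisfies justified representation, Theorem 3 and Proposition 3 give a characterization that uses the Hare quota in place of the Droop quota.

**Corollary 3.** *For $k\ge2$, PAV is the only neutral, homogeneous, continuous, population monotone extension of the D'Hondt method that satisfies justified representation.*

## 5 Conclusion

The link between Thiele rules and divisor methods extends to their axiomatic foundations. Together with neutrality, homogeneity, and continuity, a one-voter version of population monotonicity leaves only the power rules, and each divisor method with positive divisors determines its extension up to an exponent. Together with homogeneity and Droop PJR, it leaves only PAV and some of its tie-breaking refinements.

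Several questions remain. Our treatment of ties forces positive weights, so it would be interesting to find a weaker axiom that also covers the threshold rules of Brill et al. (2018). Our proofs repeatedly introduce new candidates, and we have not classified the rules on a fixed finite candidate set. Finally, we do not know whether Theorem 1 remains true without (M1).

## Appendix A: The Assumptions of Theorem 1

Phragmén's sequential rule shows that population monotonicity cannot be omitted from Theorem 1, and the power rules other than PAV show the same for Droop PJR. We show here that neither (M2) alone nor homogeneity can be omitted.

We first recall the standard exchange argument for PAV (Aziz et al., 2017; Janson, 2018). Let $n=v_+$, and suppose that a committee $W$ violates Droop PJR for a group $G$ and a number $\ell$. Then $G$ has a commonly approved candidate $c\notin W$, and each voter in $G$ approves at most $\ell$ members of $W+c$. Removing $c$ from $W+c$ lowers the PAV score by at least
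$$\frac{|G|}{\ell}\ \ge\ \frac n{k+1}+\frac1{k(k+1)} .$$
The losses from removing each of the $k+1$ members of $W+c$ sum to the number $n'$ of voters who approve some member of $W+c$. Since the loss for $c$ is above average, the loss for some member of $W$ is less than $n'/(k+1)$. Replacing that member by $c$ raises the score of $W$ by more than
$$\frac{n-n'}{k+1}+\frac1{k(k+1)} . \tag{7}$$
In particular, PAV satisfies Droop PJR.

**Proposition 4.** *For every $k$, there is a homogeneous rule that satisfies (M1) and Droop PJR and sometimes elects a committee that is not a PAV winner. For $k=5$, there is a population monotone rule that satisfies Droop PJR and sometimes elects such a committee.*

*Proof.* Both rules maximize the PAV score after adding a bonus to one fixed committee $W_0$. Every winner other than $W_0$ is a PAV winner. So Droop PJR holds as long as the bonus is at most (7) whenever $W_0$ violates it.

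For the first rule, fix distinct $e,e'\notin W_0$ and use the bonus $\min(v_{\{e\}},v_{\{e'\}})/(k+1)$. The rule is homogeneous. If the bonus is positive and $W_0$ has an unapproved member, replacing that member by $e$ gains more than the bonus. Thus all maximizers lie in $C(v)$. At least one of $e$ and $e'$ lies outside $W_0+c$, so the bonus is at most (7).

A new ballot changes the bonus only if it is $\{e\}$ or $\{e'\}$, and then by less than $1$. So a committee with more members on the new ballot always gains strictly more than a committee with fewer. This gives (M1), as in Proposition 1.

Finally, consider singleton ballots only. Give each member of $W_0$ a large number $p$ of votes, give a further candidate $p+1$ votes, and give $e$ and $e'$ each $k+2$ votes. Then $W_0$ wins, but it is not a PAV winner.

For the second rule, let $k=5$ and use the constant bonus $1/30$. This is at most (7). It is also less than $1/k$, so all maximizers lie in $C(v)$. The proof of Proposition 1 gives population monotonicity. Write $W_0=S+a$ with $S=\{s_1,s_2,s_3,s_4\}$, and consider
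$$3\langle S+c\rangle+\langle\{a,s_1,s_2\}\rangle+\langle\{a,s_1,s_2,s_3\}\rangle+M\sum_{s\in S}\langle s\rangle$$
for large $M$. The PAV score of $S+c$ exceeds that of $W_0$ by $\frac35-\frac13-\frac14=\frac1{60}$, so the bonus makes $W_0$ win. ∎
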